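\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\E}{\mathbb E}

\title{Strategy-proof Integration of Many Small Shapley--Scarf Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several Shapley--Scarf housing markets merge, group rationality (GR) requires that nobody do worse than under top trading cycles (TTC) in her own group. In general, no mechanism is GR, Pareto efficient, and strategy-proof, and \citet{demoor2026} respond by weakening strategy-proofness. We show that, with many small groups and random preferences, one can keep strategy-proofness and lose almost no efficiency. We define a class of deterministic mechanisms, \emph{TTC with reserves}, that are strategy-proof and GR at every profile. Suppose that preferences are independent logit draws with bounded weights, and that the population exceeds a large polynomial in $1/\varepsilon$ and the maximum group size. Then one of these mechanisms gives all but an expected fraction $\varepsilon$ of the agents a house that is in the top fraction $\varepsilon$ of their list and better than every house of their own group. We also prove two limits on strategy-proof and GR mechanisms. Under a non-bossy one, no group of three or more agents ever trades with outsiders. Under any deterministic one with $k$ groups, no agent who can choose among more than $\max\set{3,k-1}$ houses in her own group gains from integration.
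\end{abstract}

\section{Introduction}

In the housing market of \citet{shapley1974}, each agent owns one house and trades without money. Top trading cycles (TTC) is strategy-proof \citep{roth1982}, and no other strategy-proof mechanism is individually rational and Pareto efficient \citep{ma1994}. In practice, such markets are often split among hospitals or housing providers. Merging them and running TTC can hurt all but one member of each group \citep{kumar2022}, which makes it hard to agree on a merger.

\citet{demoor2026} therefore propose \emph{group rationality} (GR), under which every agent is guaranteed her TTC outcome in her own group. By Ma's theorem, a GR mechanism must in general give up either Pareto efficiency (PE) or strategy-proofness. They keep PE, and replace strategy-proofness by a group version of the non-obvious manipulability (NOM) of \citet{troyanmorrill2020}. We ask whether this sacrifice is needed: how much of the gain from integration can be realized with no losers and with exact dominant strategies?

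There is reason to expect very little. An agent who is promised an outside house can still change the rest of her report, and this changes what GR owes to the other members of her group. Our first result shows that, as a consequence, a strategy-proof, GR, and non-bossy mechanism never lets a group of three or more agents trade with outsiders (Theorem~\ref{thm:nonbossy}). This excludes every group strategy-proof variant of TTC.

Our main result is that almost all of the gain can nevertheless be realized when groups are small and numerous. We define \emph{TTC with reserves}, a class of deterministic mechanisms that are strategy-proof and GR on the full domain (Theorem~\ref{thm:sp}). We evaluate them under independent logit preferences with bounded weights, a model that includes uniform preferences and allows bounded quality differences and home bias. Once the population exceeds a polynomial in $1/\varepsilon$ and the maximum group size, all but an expected fraction $\varepsilon$ of the agents strictly gain and receive a house in the top fraction $\varepsilon$ of their list (Theorem~\ref{thm:main}). Thus strategy-proofness, GR, and asymptotic efficiency are compatible. The polynomial has high degree, so this is a possibility result rather than a practical design.

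The construction resembles a fractional reserve. A few groups are set aside, and agents in them whose houses are not wanted at home form a reserve. An agent may trade in a large TTC market if those who have a claim on her house can be compensated by swaps with the reserve. These swaps are rarely used, because the claimants usually find something better in TTC markets of their own. The same small reserve can therefore back many markets in turn. The difficulty is that reserve agents are strategic too: what they report to one market can affect what they are offered in a later one. We route them so that no such influence can come back to them. The routing uses a convexity idea of \citet{behrend1946}, in the form used for graphs with unique paths by \citet{hesse2003} and \citet{coppersmith2006}.

Finally, we show that many groups are necessary. With $k$ groups, an agent whose TTC menu in her own group has more than $\max\set{3,k-1}$ houses gains nothing from any deterministic strategy-proof and GR mechanism (Theorem~\ref{thm:few}). For uniform preferences and groups of size $m$, the number of groups needed to benefit most agents thus lies between a linear and a polynomial function of $m$.

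Earlier work on integration without losers is largely negative. \citet{ortega2018} and \citet{kamada2026} show, in two-sided markets, that it conflicts with other standard axioms. \citet{kumar2022} study the winners and losers when TTC is run in a merged random market. \citet{alva2019} characterize when one strategy-proof and individually rational mechanism Pareto-improves another, whereas we ask how large such an improvement can be. The closest positive result is that of \citet{ashlagiroth2014} for large kidney exchanges. There, hospitals are the strategic players, preferences are dichotomous, and incentives are approximate and Bayesian. Here, individuals report strict rankings and truth-telling is a dominant strategy.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:nonbossy} treats non-bossy mechanisms. Section~\ref{sec:reserves} defines TTC with reserves and proves the main result. Section~\ref{sec:few} treats markets with few groups.

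\section{Model}
\label{sec:model}

Let $N=\set{1,\ldots,n}$ be the set of agents. Each owns one house, and we give a house the name of its owner. Agent $i$ has a strict preference $\succ_i$ over all houses, with weak part $\succeq_i$. We write $[h_1,\ldots,h_r]$ for a preference that ranks $h_1,\ldots,h_r$ first, in this order, and the agent's own house next; repeated entries are ignored. An allocation is a permutation $x$ of $N$, where $i$ receives house $x_i$. A mechanism $f$ maps each profile $\succ$ to an allocation.

The agents are partitioned into $k$ groups. Let $c(\succ)$ be the allocation obtained by running TTC separately in each group. That is, each remaining agent points to her favorite remaining house in her group, a cycle is executed and removed, and this step is repeated. The order in which cycles are removed does not matter. We omit the profile when it is clear, and say that $i$ \emph{gains} if $f_i\succ_i c_i$.

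\subsection{Basic Axioms}

\begin{definition}[Strategy-proofness (SP)]
A mechanism $f$ is SP if $f_i(\succ)\succeq_i f_i(\succ_i',\succ_{-i})$ for all $\succ$, $i$, and $\succ_i'$.
\end{definition}

\begin{definition}[Group Rationality (GR)]
A mechanism $f$ is GR if $f_i(\succ)\succeq_i c_i(\succ)$ for all $\succ$ and $i$.
\end{definition}

\begin{definition}[Non-bossiness]
A mechanism $f$ is non-bossy if $f_i(\succ_i',\succ_{-i})=f_i(\succ)$ implies $f(\succ_i',\succ_{-i})=f(\succ)$.
\end{definition}

Under SP, an agent who changes her report receives a house at least as good as her previous one according to the new report. Under GR, nobody receives a house worse than her own. So if an agent reports $[h]$ and her house goes to someone else, she receives $h$. We call this \emph{forcing}.

\subsection{Local Menus}

\begin{definition}[Local menu]
The local menu of $i$ is $M_i=\set{c_i(\succ_i',\succ_{-i})\mid \succ_i' \text{ is any preference}}$.
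\end{definition}

The set $M_i$ does not depend on $i$'s report, and $c_i$ is her best house in it because TTC is SP. For $i,j$ in the same group $g$, write $i\Rightarrow j$ if $j\succeq_i c_i$. For $X\subseteq g$, let $U(X)$ consist of $X$ and all agents with a $\Rightarrow$-path to $X$. The next lemma is a form of the menu description of TTC in \citet{gonczarowski2022}.

\begin{lemma}
\label{lem:menu}
The set $U(X)$ does not depend on the reports of the agents in $X$, and $M_i=U(\set i)$. In particular, $M_i$ contains $i$'s cycle in $c$, and $l\in M_i$ implies $M_l\subseteq M_i$. Moreover, $c$ is unchanged if $i$ switches to $[c_i]$.
\end{lemma}
\begin{proof}
Call $Z\subseteq g$ closed if no arrow leaves it. A closed set is a union of cycles of $c$. Any house of $g$ that a member prefers to her assignment lies in a cycle of $Z$ that was removed earlier. Hence, whatever the agents outside $Z$ report, TTC can begin by removing the cycles of $Z$ in their original order. Being closed thus depends only on the reports of the members. Since $g\setminus U(X)$ is the largest closed set disjoint from $X$, we obtain the first claim and $M_i\subseteq U(\set i)$.

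Now remove cycles that avoid $i$ for as long as possible. The removed set is closed, so all of $U(\set i)$ remains. The pointers of the remaining agents lead to $i$, so she obtains any remaining house by ranking it first. If she ranks $c_i$ first, the run continues as before.
\end{proof}

\section{Non-bossy Mechanisms}
\label{sec:nonbossy}

Group strategy-proofness is equivalent to SP together with non-bossiness \citep{papai2000}. Our first theorem shows that this combination leaves essentially no room for integration.

\begin{theorem}
\label{thm:nonbossy}
If $f$ is SP, GR, and non-bossy, then $f$ coincides with $c$ on every group with at least three members.
\end{theorem}
\begin{proof}
Let $|g|\ge3$. Since $c$ is Pareto efficient within $g$, it suffices to show that no member of $g$ receives an outside house. Otherwise, choose an outcome $x$ of $f$ and $i\in g$ with $x_i\notin g$ such that the cycle of $x$ through $i$ is as short as possible. By SP and non-bossiness, we may assume that every agent $v$ reports $[x_v]$.

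Choose $j\in g\setminus\set i$ with $x_j\ne i$, and let her report $[i,x_j]$. If she receives $i$, forcing shows that the new cycle through $i$ follows the old one until it reaches $j$. It is then shorter, a contradiction. So she receives $x_j$, and the outcome is still $x$. Now let $i$ report $[x_i,j]$. The outcome is again $x$. But now $c_j=i\succ_j x_j$, contradicting GR.
\end{proof}

\section{New Class of Mechanisms: TTC with reserves}
\label{sec:reserves}

Suppose that every group has at most $m$ members. Fix positive integers $D,L,R$, and let
\[
\Delta=mLD,\qquad \Gamma=\mathbb Z_{R\Delta}\times\mathbb Z_{R\Delta^2}.
\]
We first assign roles to the groups, independently of all reports.

\begin{definition}[Module]
A module consists of the following.
\begin{enumerate}
\item For each round $r\in\set{1,\ldots,R}$ and each $y\in\Gamma$, there is a \emph{cluster} $(r,y)$ of $L$ \emph{trading groups}. Its agents are split into $m$ \emph{layers}, each containing at most one member of any group.
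\item For each $y\in\Gamma$ and each \emph{label} $a\in\set{1,\ldots,\Delta}$, there is a \emph{reserve group} with one designated \emph{reserve agent}. In round $r$, she serves cluster $(r,\,y+r\cdot(a,a^2))$.
\item Each cluster is thus served by one reserve agent of each label. Each of its trading agents $i$ is given a \emph{block} $B_i$ of $D$ of these reserve agents, and these blocks are disjoint.
\end{enumerate}
\end{definition}

We form as many disjoint modules as possible. For sets of houses $X$ and $Y$, write $X\rhd_l Y$ if $X$ contains a house that $l$ prefers to every house in $Y$.

\begin{definition}[TTC with reserves]
\label{def:mechanism}
Initially, every reserve agent is \emph{on call}. For $r=1,\ldots,R$, each cluster of round $r$ carries out the following steps for its trading agents.
\begin{enumerate}
\item A trading group is \emph{open} if at least half of each member's block is on call. Let
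\[
S_i=\set{t\in B_i\mid t\text{ is on call},\ M_t=\set t,\text{ and } i\succ_t t}.
\]
\item Agent $i$ is \emph{free} if her group is open and $S_l\rhd_l M_i$ for all $l\in M_i\setminus\set i$.
\item The \emph{layer market} is the housing market of the free members of a layer, in which each member $j$ ranks her own house at the position of her best house in $M_j\cup S_j$. For each $i$ in the layer, let $O_i$ be her TTC menu in this market, without her own house. If $i$ is not free, compute $O_i$ by adding her alone to the market.
\item Agent $i$ is \emph{half-free} if her group is open, she is not free, and there is $v\in M_i\setminus\set i$ such that $O_v\rhd_v M_i$ and $S_l\rhd_l M_i$ for all $l\in M_i\setminus\set{i,v}$.
\item Agent $i$ receives her best house in
\[
F_i=\begin{cases}
M_i\cup S_i\cup O_i&\text{if $i$ is free},\\
M_i\cup S_i&\text{if $i$ is half-free},\\
M_i&\text{otherwise}.
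\end{cases}
\]
If this house is $t\in S_i$, then $t$ receives house $i$.
\item An on-call agent $t\in B_i$ is \emph{retired by $i$} if $i$ is free or half-free and prefers $t$ to every house in $F_i\setminus\set t$. A retired agent is no longer on call.
\end{enumerate}
Every agent who is not assigned in these steps receives her house under $c$.
\end{definition}

In words, $S_i$ consists of the reserve agents who are able and willing to swap with $i$. An agent is free if such swaps could satisfy everyone with a direct or indirect claim on her house. A reserve agent is retired as soon as she would be chosen, whether or not she is able and willing to swap. All steps take polynomial time.

\begin{example}
Consider one cluster with groups $\set{1,2}$ and $\set{3,4}$, layers $\set{1,3}$ and $\set{2,4}$, and $B_i=S_i=\set{t_i}$ for each $i$. The reports are
\[
1:[3,t_1,2],\qquad 2:[4,t_2,1],\qquad 3:[1,t_3,4],\qquad 4:[2,t_4,3].
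\]
All four agents are free. Agents 1 and 3 swap, agents 2 and 4 swap, and no reserve agent is retired. If agent 1 reports $[3,2]$ instead, agent 2 is only half-free. Agents 1 and 3 still swap, while 2 and 4 swap with $t_2$ and $t_4$. Thus the mechanism is bossy.
\end{example}

The routing of the reserve agents has the following purpose. Say that a group is \emph{attached} to a cluster if it is one of its trading groups or its reserve agent serves it.

\begin{lemma}
\label{lem:routing}
\emph{(a)} Which of the reserve agents of a cluster are on call when its round begins does not depend on the reports of the groups attached to it.
\emph{(b)} Whether, and by whom, a reserve agent is retired does not depend on the reports of her group.
\end{lemma}
\begin{proof}
Write $K'\to K$ if the clusters $K'$ and $K$ belong to consecutive rounds and share a reserve agent. Everything that happens in a cluster is determined by the reports of the groups attached to it or to its ancestors under $\to$. The reports of a trading group are not used before its own round. It therefore suffices to vary the reports of one reserve group. Let $t$ be its reserve agent, with label $a$.

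Suppose that $t$ and $t'\neq t$ serve $K$ in round $r\ge2$, and that $t'$ serves $K'$ in round $r-1$. We claim that $t$ serves neither $K'$ nor any ancestor of $K'$. Otherwise, for some $1\le j<R$, there is a path of length $j$ from $t$'s cluster in round $r-j$ to $K$. Its steps have labels $a_1,\ldots,a_j$, where $a_j\ne a$ is the label of $t'$. Comparing endpoints gives
\[
\sum_{s=1}^j(a_s,a_s^2)=j\,(a,a^2)\quad\text{in }\Gamma.
\]
On both sides, the coordinates are positive and smaller than the moduli, so this is an equality of integer vectors. It implies $\sum_s(a_s-a)^2=0$, a contradiction. Hence the reports of $t$'s group do not affect whether $t'$ is on call when she reaches $K$.

Next, fix the on-call agents of a cluster served by $t$, and let $t\in B_i$. (If she is in no block, she is not retired there.) The reports of her group matter only through whether $t\in S_i$. For each $v$ in $i$'s group, including $i$, the set $O_v$ is determined by the \emph{other} trading groups and their blocks. Whether $i$ is free or half-free involves only these sets and the sets $S_l$ with $l\ne i$. So neither $i$'s status nor $F_i\setminus\set t$ depends on whether $t\in S_i$, and neither does the retirement of $t$. Induction on the round now gives (a) and (b).
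\end{proof}

\begin{theorem}
\label{thm:sp}
Every TTC with reserves mechanism is well defined, GR, and SP.
\end{theorem}
\begin{proof}
We first show that the outcome is an allocation. Say that a trading agent $i$ \emph{leaves} if she receives a house outside $M_i$. We claim that all agents in $M_i$ then leave. There is $v\in M_i$ such that
\[
(S_v\cup O_v)\rhd_v M_i\qquad\text{and}\qquad S_l\rhd_l M_i\quad\text{for all }l\in M_i\setminus\set v.
\]
Indeed, take $v=i$ if $i$ is free, and take the agent of Step~4 if $i$ is half-free. By Lemma~\ref{lem:menu}, $M_l\subseteq M_i$ for all $l\in M_i$. Hence $v$ is free and leaves, and every other $l\in M_i$ is free or half-free and leaves.

Since $M_i$ contains $i$'s cycle in $c$, the trading agents who do not leave form a union of cycles of $c$, and they permute their own houses. A free agent $i$ chooses from $O_i$ exactly when TTC in her layer market gives her a house other than her own, and she then chooses that house. So these agents also permute their own houses. Every other leaving agent swaps with a reserve agent $t$, for whom $c_t=t$. Such an agent $t$ lies in at most one block per round and is retired when chosen, so she swaps at most once. Thus the outcome is an allocation.

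GR holds because $c_i\in F_i$ for every trading agent, and a reserve agent $t$ swaps only for a house that she prefers to $c_t=t$.

For SP, first consider a trading agent $i$. Her report does not affect who is on call in her round, the sets $S_l$, or $M_i$. Nor does it affect $O_v$ for any $v$ in her group. So $F_i$ does not depend on her report, and she receives her best house in it. Next, consider a reserve agent $t$ with $M_t=\set t$, a condition that she cannot affect. By Lemma~\ref{lem:routing}(b), she cannot affect whether, or by whom, she is retired. If she is retired by $i$, she receives the better of houses $i$ and $t$. If she is never retired, she keeps her house. Every other agent receives her house under $c$ whatever she reports, and TTC is SP.
\end{proof}

It remains to show that the reserve lasts. This is the only part of the construction that needs a distributional assumption.

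\begin{definition}[$\kappa$-logit preferences]
Let $\kappa\ge1$. A random profile is $\kappa$-logit if there are weights $w_{ih}\in[1,\kappa]$ such that, independently across agents, each $i$ ranks the houses by sampling them without replacement with probabilities proportional to $w_{ih}$.
\end{definition}

Equivalently, $i$'s utility for $h$ is $\ln w_{ih}$ plus an independent Gumbel shock. The case $\kappa=1$ gives uniform preferences. We use two standard properties. First, a house $h$ is the favorite in a set $X$ with probability $w_{ih}/\sum_{h'\in X}w_{ih'}\le\kappa/|X|$. Second, conditional on this event, the ranking of $X\setminus\set h$ has its original distribution.

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\kappa\ge1$ and $0<\varepsilon<1$. Suppose that every group has at most $m$ members and that
\[
n\ge\left\lceil 40\kappa^2m^{2\kappa+1}/\varepsilon\right\rceil^{59}.
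\]
Then there is a deterministic SP and GR mechanism with the following property. For every $\kappa$-logit profile, in expectation at least $(1-\varepsilon)n$ agents receive a house that they prefer to every house of their own group and rank below fewer than $\varepsilon n$ houses.
\end{theorem}
\begin{proof}
Let
\[
p=\frac{m^{-2\kappa}}{2\kappa},\qquad \beta=\frac{2\kappa m}{p}=4\kappa^2m^{2\kappa+1},\qquad \lambda=\lceil10\beta/\varepsilon\rceil\ge40,\qquad\theta=\frac\beta\lambda\le\frac{\varepsilon}{10}.
\]
We use TTC with reserves with $D=\lambda^4$, $R=\lambda^5$, and $L=\lambda^7$. It is SP and GR by Theorem~\ref{thm:sp}.

We reveal preferences only when they are needed, as is usual for random TTC \citep{frieze1995}, and run TTC along a single path. If the path is empty, we start it at any remaining agent. The last agent on the path \emph{draws} her favorite available house. This either adds its owner to the path or closes a cycle, which is removed. An agent draws again only after her previous draw has been removed, so her ranking of the available houses still has its original distribution. Once $u$ agents remain, at most $2u$ draws follow. Hence, if $u_s$ agents remain at draw $s$ and there are at most $\bar u$ initially, every run satisfies
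\begin{equation}
\label{eq:draws}
\sum_s\varphi(u_s)\le2\sum_{u=1}^{\bar u}\varphi(u)\qquad\text{for every nonincreasing }\varphi\ge0.
\end{equation}

\emph{Step 1: Reserve agents are often able and willing.}
Run TTC among the other members of a reserve agent $t$'s group, keeping house $t$ available. If nobody draws it, then $M_t=\set t$. With $u$ of these agents remaining, a draw avoids $t$ with conditional probability at least $u/(u+\kappa)\ge(u/(u+1))^\kappa$. The probability that all draws avoid $t$ is an average, over the runs that avoid $t$, of the products of these conditional probabilities. By \eqref{eq:draws} with $\varphi(u)=\kappa\ln(1+1/u)$ and $\bar u=m-1$, each product is at least $m^{-2\kappa}$. Independently, $t$ prefers a given house $i$ to her own with probability at least $1/(2\kappa)$. Both conditions therefore hold with probability at least $p$.

\emph{Step 2: Members of open groups are usually free.}
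Fix a cluster, and condition on the preferences of all groups not attached to it. By Lemma~\ref{lem:routing}(a), this determines who is on call and which groups are open. Each on-call agent in $B_i$ then belongs to $S_i$ independently with probability at least $p$. For $X\sim\mathrm{Bin}(u,p)$, we have $\E[1/(X+1)]\le1/((u+1)p)$. So, for $i$ in an open group and any house $h$, we have $\E[1/(|S_i\setminus\set h|+1)]\le2/(pD)$, and
\begin{equation}
\label{eq:best}
\Pr\bigl(h\text{ is $i$'s favorite in }S_i\cup\set h\bigr)\le\frac{2\kappa}{pD}=\frac{\beta}{mD}.
\end{equation}
Call a member $i$ of an open group $g$ \emph{covered} if $S_i\rhd_i g$. Summing \eqref{eq:best} over $h\in g$ gives
\begin{equation}
\label{eq:covered}
\Pr(i\text{ is not covered})\le\beta/D.
\end{equation}
If all other members of $g$ are covered, then $i$ is free.

\emph{Step 3: Few reserve agents are retired.}
If a half-free agent $i$ retires $t$, then another member of her group is not covered, and $t$ is $i$'s favorite in $S_i\cup\set t$. Under the conditioning of Step~2, these two events depend on the preferences of disjoint sets of agents. By \eqref{eq:best} and \eqref{eq:covered}, both occur with probability at most $\beta^2/D^2$.

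For free agents, fix a layer and one $t_i\in B_i$ for each of its members. Condition on the preferences of everyone outside the layer. Because its members belong to different groups, this determines which of them are free, and their sets $M_i$ and $S_i$. Run TTC in the layer market. Agent $i$ draws from the set $X$ consisting of $M_i\cup S_i$ and the other remaining houses of that market, and a draw from $M_i\cup S_i$ means that she points to herself. At draw $s$ we have $|X|\ge u_s$.

At each draw, also reveal whether $t_i$ is her favorite in $X\cup\set{t_i}$, and if so call the draw a \emph{hit}. If $i$ has had no hit so far, her ranking of $X\cup\set{t_i}$ has its original distribution, so a hit has conditional probability at most $\kappa/u_s$. If $i$ retires $t_i$, her last draw is a hit. Counting first hits and using \eqref{eq:draws}, the expected number of free agents $i$ in the layer who retire $t_i$ is at most $2\kappa(1+\ln L)$.

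There are $m$ layers and $D$ positions in a block. The expected number of retirements in a cluster is therefore at most $\Delta q$, where
\[
q=\frac{2\kappa(1+\ln L)}{L}+\frac{\beta^2}{D^2}.
\]

\emph{Step 4: Counting the exceptions.}
Let $P=|\Gamma|=R^2\Delta^3$. A module has $PRL$ trading groups, and so at least $PRL$ agents. The conclusion of the theorem can fail for four kinds of agents.

First, the members of reserve groups form at most a fraction $mP\Delta/(PRL)=m^2/\lambda\le\theta$ of a module.

Second, consider trading groups that are not open. A module has at most $PR\Delta q$ retirements in expectation. Within a round, the blocks are disjoint, and each group that is not open has more than $D/2$ retired agents in one of its blocks. Summing over rounds, the expected fraction of agents in such groups is at most
\[
\frac{mR\cdot 2PR\Delta q/D}{PRL}=2Rm^2q=\frac{4\kappa m^2(1+7\ln\lambda)}{\lambda^2}+\frac{2m^2\beta^2}{\lambda^3}\le2\theta.
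\]
Here we used $4\kappa m^2\le\beta$ and $1+7\ln\lambda\le\lambda$.

Third, let $i$ belong to an open group. By \eqref{eq:covered}, all members of this group are covered except with probability $m\beta/D\le\theta$. In that case $i$ is free, so she receives a house at least as good as her best in $S_i$, which she prefers to every house of her group. By \eqref{eq:best} and Markov's inequality, the probability that she prefers $\varepsilon n$ or more houses to all of $S_i$ is at most $\beta/(\varepsilon mD)\le\theta$.

Fourth, fewer than $P\Delta+PRL$ groups belong to no module. Since $\Delta\le RL=\lambda^{12}$ and $P\le\lambda^{46}$, they contain at most $2m\lambda^{58}\le\theta n$ agents.

The expected fraction of exceptions is thus at most $6\theta<\varepsilon$.
\end{proof}

\begin{remark}
The mechanism does not depend on the weights. For fixed $m$ and $\kappa$, we may take $\varepsilon=O(n^{-1/59})$. No alternative allocation, even one that ignores GR and incentives, can then improve more than an expected fraction $\varepsilon$ of the agents by $\varepsilon n$ ranks. This is an ordinal form of the asymptotic efficiency of \citet{che2019}.
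\end{remark}

\section{Markets with Few Groups}
\label{sec:few}

We now show that the number of groups must grow with their size. Fix an SP and GR mechanism $f$. As in \citet{ma1994}, the argument proceeds by truncating reports.

Given a cycle $C$ of agents, let $\sigma(v)$ be the successor of $v$. We call $v$ an \emph{exit} if $\sigma(v)$ lies outside her group. We call $C$ \emph{rigid} at a profile if it has an exit and every $v\in C$ reports $[\sigma(v)]$ and receives $\sigma(v)$.

\begin{lemma}
\label{lem:rigid}
\emph{(a)} If $i$ gains at $\succ$, then some cycle $C$ with $\sigma(i)=f_i(\succ)$ is rigid at a profile that agrees with $\succ$ outside $C$. Moreover, $\sigma(v)\succ_v v$ for all $v\in C$.

\emph{(b)} If the members of a rigid cycle switch to any reports that rank their successors first, they still receive their successors.
\end{lemma}
\begin{proof}
(a) Let $v_0=f_i(\succ)$ and $v_1=i$, and let $v_1$ report $[v_0]$. While $v_r\ne v_0$, let $v_{r+1}$ be the current recipient of house $v_r$, and let her report $[v_r]$. After each change, SP and forcing give $v_{s-1}$ to $v_s$ along the whole chain. Each new agent therefore differs from $v_1,\ldots,v_r$, and the chain eventually closes. By GR, each new agent originally preferred her house in the chain to her own.

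Some member of the chain gains at every stage. Indeed, an agent gains exactly when her house is outside her local menu, so an agent who gains still does so after her change. If a new agent does not gain, her change leaves $c$ unchanged by Lemma~\ref{lem:menu}, and the earlier members keep their houses. If the final cycle lay in one group, it would be a cycle of $c$ and no member would gain. So it has an exit.

(b) Fix $v\in C$, and change the reports in the order $\sigma(v),\sigma^2(v),\ldots,v$. By forcing, each agent holds her successor's house when her turn comes, and she keeps it by SP. So $v$ receives $\sigma(v)$ at the final profile.
\end{proof}

\begin{lemma}
\label{lem:three}
A rigid cycle contains at most three members of any group.
\end{lemma}
\begin{proof}
Otherwise, let $w,a,u,b$ be consecutive among the members of a group $g$ on the cycle, with $b$ an exit. Let $u$ report $[\sigma(u),b]$; the cycle is still executed. Throughout the proof, if $u$ receives $\sigma(u)$ or $b$, then house $b$ goes to $u$ or to an agent outside $g$, and so not to $a$. Now let $a$ report $[b,\sigma(a)]$.

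Suppose that $a$ receives $b$. Let her report $[b]$, so that $b$ receives $\sigma(b)$, and then let $b$ report $[\sigma(b),u]$. By SP and forcing, $a$ still receives $b$. But $c_u=b$, so $u$ receives $\sigma(u)$ or $b$, a contradiction.

Hence $a$ receives $\sigma(a)$, and $u$ receives some $h\in\set{\sigma(u),b}$. In turn, let $u$ report $[h,w]$, let $b$ report $[\sigma(b),a]$, and let $w$ report $[\sigma(w),u]$. By forcing, each of them holds her first choice when her turn comes, and she keeps it. At the end, house $a$ goes to its predecessor on the cycle. In $c$, agents $a$ and $b$ now swap, and then $u$ and $w$ swap. By GR, $a$ receives $b$, and $b$ receives $\sigma(b)$. Forcing gives house $w$ to its predecessor on the cycle, so GR gives $h$ to $u$. This is again a contradiction.
\end{proof}

\begin{theorem}
\label{thm:few}
Let $f$ be a deterministic SP and GR mechanism for $k$ groups. At every profile, every agent $i$ who gains has $|M_i|\le\max\set{3,k-1}$.
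\end{theorem}
\begin{proof}
Fix a group $g$. Let $T$ be a largest local menu of a gaining member of $g$, over all profiles, and assume $|T|\ge4$. We show that $|T|\le k-1$.

A \emph{configuration} is a profile together with a rigid cycle $C$ such that $U(C\cap g)\supseteq T$. One exists by Lemmas~\ref{lem:menu} and~\ref{lem:rigid}(a). To \emph{link $C$ to} an exit $j\in C\cap g$ is to let every other exit $v\in C\cap g$ report $[\sigma(v),j]$. After this change, $M_j=U(C\cap g)$, and $j$ gains by Lemma~\ref{lem:rigid}(b). By the choice of $T$, every configuration therefore has $U(C\cap g)=T$.

Let $Y_v$ be the set of houses outside $v$'s group that she prefers to her own, and give her weight $n|Y_v|$. If there are no such houses, let $Y_v$ instead be the set of all houses that she prefers to her own, and give her weight $|Y_v|$. Replacing her report by $[h]$, where $h\succ_v v$, lowers her weight unless $Y_v=\set h$. Fix a configuration of minimum total weight, and call a configuration \emph{minimal} if it has the same sets $Y_v$. Let $\mathcal C$ be the family of cycles of minimal configurations. Along these cycles $Y_v=\set{\sigma(v)}$, so they are pairwise disjoint.

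\emph{Step 1: The cycles in $\mathcal C$ cover $T$.}
Take a minimal configuration with cycle $C$, an exit $j\in C\cap g$, and $h\in T\setminus C$. Link $C$ to $j$, and let $j$ report $[\sigma(j),h]$. We may also let an exit $j'\in C\setminus g$ report $[\sigma(j'),h']$, where $h'$ is in her own group. No set $Y_v$ changes. Now $c_j=h$, while $j$ receives $\sigma(j)$, so the recipient of $h$ gains. Also, $U(\set h)\supseteq M_j=T$. Lemma~\ref{lem:rigid}(a) thus gives a configuration whose cycle contains $h$. No weight has increased, so it is minimal. Its cycle is disjoint from $C$, and the members of $C$ keep the reports just described.

By Lemma~\ref{lem:three}, it follows that $\mathcal C$ contains at least two cycles.

\emph{Step 2: Each cycle in $\mathcal C$ has only one member in $g$.}
Suppose that $C_1\in\mathcal C$ has more. Let $b\in C_1\cap g$ be an exit, and let $a$ be the member of $g$ that precedes it on $C_1$. Take another $C_2\in\mathcal C$ with an exit $j\in g$. Step~1 gives a minimal configuration with cycle $C_1$ in which $j$ reports $[\sigma(j),b]$ and the other members of $C_2$ list only houses in $C_2$.

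Let $a$ report $[j,\sigma(a)]$, and then let $b$ report $[\sigma(b),j]$. We claim that $a$ receives $j$ after neither change. At both profiles $c_a\ne j$, so she would gain. The cycle given by Lemma~\ref{lem:rigid}(a) would then run through $a,j,b$ and along $C_1$ back to $a$. It would contain $C_1\cap g$ and so give a configuration. The weight of $j$ would have fallen from $n$ to $1$ and no weight would have risen, contradicting minimality.

Hence $a$ receives $\sigma(a)$ after the first change, so $b$ receives $\sigma(b)$ and keeps it after the second. By forcing and the claim, $C_1$ is executed. Since now $c_j=b$, GR gives $\sigma(j)$ to $j$. Let $j$ report $[\sigma(j),a]$. She keeps $\sigma(j)$, so her house goes to a member of $C_2$. But now $c_a=j$ is $a$'s first choice, contradicting GR.

\emph{Step 3: No two cycles in $\mathcal C$ meet the same group $g'\ne g$.}
Suppose that $C_1$ and $C_2$ do. Let $i\in C_1$ and $j\in C_2$ be their members in $g$, and let $i'\in C_1$ and $j'\in C_2$ be exits in $g'$. Step~1 gives a minimal configuration with cycle $C_1$ in which $j$ reports $[\sigma(j),i]$, $j'$ reports $[\sigma(j'),i']$, and every other $v\in C_2$ reports $[\sigma(v)]$. We make four changes.
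\begin{enumerate}
\item Let $i'$ report $[\sigma(i'),j']$. Then $C_1$ is still executed, while $i'$ and $j'$ swap in $c$. By GR, $j'$ receives $\sigma(j')$. House $i$ is taken within $C_1$, so $j$ receives $\sigma(j)$.
\item Let $j$ report $[i,\sigma(j)]$. If she receives $i$, then $i$ receives $\sigma(i)$. If she receives $\sigma(j)$, then house $j'$ is taken within $C_2$, so GR gives $\sigma(i')$ to $i'$, and again $i$ receives $\sigma(i)$.
\item Let $i$ report $[\sigma(i),j]$. She keeps $\sigma(i)$, and GR gives $i$ to $j$. The cycle of the outcome through $j$ must return from $C_1$ to $C_2$, so $i'$ receives $j'$. House $i'$ is taken within $C_1$, so $j'$ receives $\sigma(j')$.
\item Let $j'$ report $[\sigma(j')]$. She keeps this house, so house $j$ is taken within $C_2$. GR still gives $i$ to $j$. Hence $i$ receives $\sigma(i)$ and, as before, $i'$ receives $j'$.
\end{enumerate}
Now $c_{j'}=j'$, so $i'$ gains. Lemma~\ref{lem:rigid}(a) gives a rigid cycle that passes from $i'$ to $j'$, and it can return to $C_1$ only from $j$ to $i$. It contains $i$ and every agent whose report was changed, so it gives a configuration. The weight of $i'$ has fallen and no weight has risen, a contradiction.

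By Steps 1 and 2, $|T|=|\mathcal C|$. Each cycle in $\mathcal C$ meets a group other than $g$, so Step~3 gives $|\mathcal C|\le k-1$.
\end{proof}

\begin{remark}
For $k\ge4$, the bound is attained. Apply Definition~\ref{def:mechanism} to a single cluster consisting of one group $\set{1,\ldots,k-1}$, with blocks $B_i=\set{t_i}$, where each $t_i$ is a group by herself. The proof of Theorem~\ref{thm:sp} applies. If each $t_i$ reports $[i]$ and each $i$ reports $[t_i,i+1]$, cyclically, then each $i$ gains and has $|M_i|=k-1$.
\end{remark}

\begin{remark}
With uniform preferences, $|M_i|$ is uniform on $\set{1,\ldots,|g|}$. By symmetry, we may assign the endowments within $g$ at random. TTC then gives the same lottery as random serial dictatorship at every profile \citep{knuth1996,abdulkadiroglu1998}. Letting $i$ rank a set $X$ first shows that her menu misses $X$ with the same probability under both rules. By inclusion--exclusion, the two menus have the same distribution. Hence, with $k$ groups of size $m$, the expected fraction of agents who gain is at most $\max\set{3,k-1}/m$.
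\end{remark}

\section{Conclusions}

We asked whether merging housing markets without losers requires giving up strategy-proofness. The answer depends on how the number of groups compares with their size. With sufficiently many small groups and bounded logit preferences, it does not: TTC with reserves is exactly SP, exactly GR, and asymptotically efficient. With a few large groups and uniform preferences, almost nobody gains from a deterministic SP and GR mechanism, which supports the use of a weaker condition such as NOM with groups there.

Several questions remain open. For uniform preferences, our necessary number of groups is linear in the group size, while our sufficient number is a polynomial of high degree, and we do not know the right exponent. Our efficiency bound uses the idiosyncratic part of logit preferences, and does not cover markets in which common quality dominates. Finally, the layer markets use long cycles, so an application to kidney exchange would have to take limits on cycle length into account.

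\end{document}
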